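\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{A Short Proof of the Reduction From Expected Search Time to Quota Lawn Mowing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Expected Search Time to Quota Lawn Mowing}
\institute{}
\maketitle

\begin{abstract}
A robot with a square or circular sensor leaves a given starting point to look for a target distributed uniformly in a polygonal region. Nguyen showed that a pseudopolynomial-time $c$-approximation for the quota lawn mowing problem, with tours through the starting point, gives a pseudopolynomial-time algorithm whose expected detection time is at most $8c$ times the optimum plus $2c$. First, we give a shorter proof of this theorem. The quotas are fixed in advance, following a halving schedule that Blum et al.\ suggested for discrete minimum latency, and the analysis consists of two bounds on a single sum.

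Second, under the same hypothesis, we remove the additive term, a problem left open by Nguyen. For rational input and any fixed $\varepsilon>0$, we obtain a pseudopolynomial-time $(2e+\varepsilon)c$-approximation.

\keywords{Quota lawn mowing problem \and Expected detection time \and Minimum latency.}
\end{abstract}

\section{Introduction and Related Work}
We consider a robot that must find a stationary object in a known planar region, such as a drone photographing a field or a vessel scanning the seabed. If the sensor has a short range, the fastest way to inspect the entire region is the subject of the \textit{lawn mowing problem} of Arkin, Fekete and Mitchell~\cite{arkin}. For line-of-sight sensing, it is the subject of the \textit{watchman route problem} of Chin and Ntafos~\cite{chin}. When the location of the object is random, a natural objective is instead the \textit{expected} time until detection, which Sarmiento, Murrieta and Hutchinson~\cite{sarmiento} studied for line-of-sight sensing.

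Nguyen~\cite[Theorem 2]{nguyen} reduced this objective to the \textit{quota} lawn mowing problem, in which only a prescribed amount of area has to be covered. A $c$-approximation for the latter yields expected detection time at most $8c$ times the optimum plus $2c$. The algorithm doubles a length budget in each round, scales areas to integers, and finds a quota for each budget by binary search. The analysis inverts the distribution function of the detection time, compares quantiles, and handles the first round separately, at the price of the additive term.

The discrete counterpart of the problem is the \textit{minimum latency problem}, which has approximation schemes for points in the plane~\cite{sitters,skachkov}. Budget doubling was used for it by Blum et al.~\cite[Theorem 2]{blum}. The same authors suggested concatenating tours that miss fractions $1/2,1/4,\ldots$ of the points~\cite[Theorem $6'$]{blum}; for the analysis, they refer to their doubling argument. \textit{The schedule we use is theirs.} Goemans and Kleinberg~\cite{goemans} improved the choice of tours by averaging over shifted geometric sequences. For expanding search in graphs, Griesbach et al.~\cite[Section 4]{griesbach} obtain a factor of $2e+\varepsilon$ using quotas whose uncollected weight decreases geometrically, a shortest path in an auxiliary graph, and a random shift. They charge each tree its length times the uncollected weight, and bound the optimum from below by an integral of optimal quota lengths. Our two inequalities are versions of these estimates.

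What we add is a direct analysis of the halving schedule in the continuous setting. It needs no length budgets, binary search, scaling of areas or inverse functions, and it uses no lemma from the works above. Our results are the following. The first two assume, as does~\cite[Theorem 2]{nguyen}, a pseudopolynomial-time $c$-approximation for quota lawn mowing tours through the starting point.
\begin{enumerate}
    \item We prove Nguyen's theorem with the same factor $8c$ and with additive term $1$ in place of $2c$ (Theorem~\ref{thm:main}). The complete proof is in Section~\ref{sec:main}.
    \item For rational input and fixed $\varepsilon>0$, we obtain the factor $(2e+\varepsilon)c$, where $2e<5.44$, with no additive term (Theorem~\ref{thm:pure}). This answers the question raised after Theorem 2 of~\cite{nguyen}.
    \item For visibility-based search in a simple polygon, the first proof applies to the quota algorithm of Huynh et al.~\cite{huynh}. It gives the factor $8+8\varepsilon$ with an arbitrarily small additive term (Corollary~\ref{cor:vis}).
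\end{enumerate}

\section{Preliminaries}
Let $R$ be a polygon with $n$ vertices, possibly with holes, and let $s$ be the starting point. The sensor $\chi$ is an axis-aligned square of side 1 or a disk of radius 1, centered at the origin. A \textit{route} is a path from $s$, traversed at unit speed, and a \textit{tour} is a route that ends at $s$. Routes may leave $R$. Motion may be unrestricted or rectilinear; the proofs are the same in both cases. A route $\gamma$ covers the set $C(\gamma)=(\gamma+\chi)\cap R$. We write $|\cdot|$ for length and for area.

\paragraph{\textbf{The quota lawn mowing problem}} For a given $A\in[0,|R|]$, find a shortest tour $\gamma$ with $|C(\gamma)|\ge A$.

\medskip
A \textit{$c$-approximation}, where $c\ge1$, returns a tour that meets the quota and is at most $c$ times as long as any tour that does. All tours pass through $s$, as they do in the search algorithm of~\cite{nguyen}.

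The target is a uniformly random point of $R$, and $T$ is the first time at which it is covered. Thus
\[
E[T\mid\gamma]=\int_0^\infty \Pr\nolimits_\gamma(T>t)\,dt .
\]

\paragraph{\textbf{The expected detection time minimization problem}} Among the routes $\gamma$ that cover $R$, find one for which $E[T\mid\gamma]$ is smallest.

\medskip
We place $s$ at the origin and fix an integer $D\ge2$ with $R\subseteq[-D,D]^2$. Let $\sigma$ be the rectilinear tour that goes to a corner of this square, sweeps its $2D+1$ rows of integer height, and returns to $s$. It covers $R$ and has length $4D^2+8D\le 8D^2$.

For running times, we assume that the coordinates of the vertices are integer multiples of $1/Q$, for a positive integer $Q$. \textit{Pseudopolynomial} means polynomial in $n$, $D$ and $Q$. The time taken by the $c$-approximation may also depend polynomially on the denominator of the quota. In Sections~\ref{sec:pure} and~\ref{sec:vis}, lengths are computed and compared on a real RAM.

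\section{Minimizing the Expected Search Time}
\subsection{Lawn mowing search mechanism}\label{sec:main}

\subsubsection{Approximation algorithm}
Let $k=\lceil\log_2|\sigma|\rceil$. For $j=1,\ldots,k$, let $\gamma_j$ be the tour that the $c$-approximation returns for the quota $(1-2^{-j})|R|$. The route $\overline{\gamma}$ follows $\gamma_1,\ldots,\gamma_k$ and then $\sigma$.

\subsubsection{Running time}
There are $k=O(\log D)$ calls to the $c$-approximation. Since $|R|$ is a multiple of $1/(2Q^2)$, each quota has denominator at most $2^{k+1}Q^2=O(D^2Q^2)$. The total time is therefore pseudopolynomial.

\subsubsection{Analyzing the approximation factor}
The robot begins $\gamma_j$ with the target still undetected with probability at most $2^{-(j-1)}$. This is trivial for $j=1$, and for $j>1$ it is guaranteed by the quota of $\gamma_{j-1}$. For $\sigma$, the corresponding probability is at most $2^{-k}$. By linearity of expectation,
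\begin{equation}\label{eq:upper}
E[T\mid\overline{\gamma}]\;\le\;2\sum_{j=1}^k 2^{-j}|\gamma_j|\;+\;2^{-k}|\sigma| .
\end{equation}

Now let $\gamma^*$ be any route covering $R$, and put $f(t)=\Pr_{\gamma^*}(T>t)$. If $f(t)\le 2^{-j}$, then following $\gamma^*$ up to time $t$ and retracing it gives a tour of length at most $2t$ that meets the $j$th quota, so $|\gamma_j|\le 2ct$. Hence $2^{-j}<f(t)$ whenever $|\gamma_j|>2ct$. Distinct powers of two below $f(t)$ add up to at most $2f(t)$, so
\[
\sum_{j:\ |\gamma_j|>2ct}2^{-j}\;\le\;2f(t)\qquad\text{for all }t\ge0 .
\]
The term $2^{-j}$ is present exactly when $t<|\gamma_j|/(2c)$. Integrating over $t$ gives
\begin{equation}\label{eq:lower}
\sum_{j=1}^k 2^{-j}|\gamma_j|\;\le\;4c\,E[T\mid\gamma^*].
\end{equation}
Substituting \eqref{eq:lower} into \eqref{eq:upper} and using $2^{-k}|\sigma|\le1$ proves the theorem.

\begin{theorem}\label{thm:main}
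Suppose that the quota lawn mowing problem, for tours through $s$, has a pseudopolynomial-time $c$-approximation. Then in pseudopolynomial time we can compute a route $\overline{\gamma}$ covering $R$ such that
\[
E[T\mid\overline{\gamma}]\;\le\;8c\,E[T\mid\gamma^*]+1\;\le\;8c\,E[T\mid\gamma^*]+2c
\]
for every route $\gamma^*$ covering $R$, and in particular for an optimal one.
\end{theorem}

\paragraph{Remark} Inequalities \eqref{eq:upper} and \eqref{eq:lower} hold for every $k\ge1$ and every tour $\sigma$ that covers $R$. They use neither the shape of the sensor nor any continuity of $f$. Each additional call to the $c$-approximation halves the additive term $2^{-k}|\sigma|$.

\subsection{Removing the additive term}\label{sec:pure}
This subsection is not needed for Theorem~\ref{thm:main}. By the remark, a crude lower bound on the optimum lets us absorb the additive term at a small cost in the factor. Averaging over shifted schedules, in the manner of~\cite{goemans,griesbach}, more than repays that cost.

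\begin{lemma}\label{lem:floor}
If $R\not\subseteq\chi$, then every route $\gamma$ covering $R$ has $E[T\mid\gamma]\ge\lambda$, where $\lambda=2^{-14}D^{-7}Q^{-8}$.
\end{lemma}
\begin{proof}
As $\chi$ is convex, some vertex $v$ of $R$ lies outside it. The distance from $v$ to $\chi$ is at least $\eta=1/(3DQ^2)$. Indeed, for the square it is at least $\|v\|_\infty-\frac12\ge 1/(2Q)$, and for the disk it equals $(\|v\|_2^2-1)/(\|v\|_2+1)\ge Q^{-2}/(3D)$.

Triangulate $R$ without adding vertices, and take a triangle incident to $v$. Its area is at least $1/(2Q^2)$ and its diameter is at most $3D$. Shrink it toward $v$ by the factor $\eta/(6D)$. The resulting triangle lies in $R$ and has area at least $\eta^2/(72D^2Q^2)$. Its points are within $\eta/2$ of $v$, so none of them is covered before time $\eta/2$. Since $|R|\le4D^2$,
\[
E[T\mid\gamma]\;\ge\;\frac{\eta}{2}\cdot\frac{\eta^2}{288D^4Q^2}\;=\;\frac{1}{15552\,D^7Q^8}\;\ge\;\lambda .
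\]
\hfill$\blacksquare$
\end{proof}

\begin{theorem}\label{thm:pure}
Fix $0<\varepsilon\le1$. Under the hypothesis of Theorem~\ref{thm:main}, and for vertex coordinates that are multiples of $1/Q$, in pseudopolynomial time we can compute a route $\overline{\gamma}$ covering $R$ such that
\[
E[T\mid\overline{\gamma}]\;\le\;(2e+\varepsilon)\,c\,E[T\mid\gamma^*]
\]
for every route $\gamma^*$ covering $R$.
\end{theorem}
\begin{proof}
If all vertices of $R$ lie in $\chi$, the robot stays at $s$. Otherwise, put $m=\lceil12/\varepsilon\rceil$ and $\rho=m/(m+1)$, and let $k\ge m$ be the least integer with $\rho^{k-m}|\sigma|\le\varepsilon\lambda/2$. For $j=1,\ldots,k$, let $\gamma_j$ be the tour returned for the quota $(1-\rho^j)|R|$. As $\varepsilon$ is fixed, $k=O(\log(DQ))$, and the denominators of the quotas are at most $2Q^2(m+1)^k=(DQ)^{O(1)}$. So these calls take pseudopolynomial time.

Choose a residue $a$ modulo $m$ that minimizes
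\[
S_a=\sum_{1\le j\le k,\ j\equiv a}\rho^{\,j-m}|\gamma_j| .
\]
Let $\overline{\gamma}$ follow the tours $\gamma_j$ with $j\equiv a\pmod m$ in increasing order of $j$, and then $\sigma$. The target is undetected at the start of such a tour $\gamma_j$ with probability at most $\rho^{j-m}$ (trivially so if $j\le m$), and at the start of $\sigma$ with probability at most $\rho^{k-m}$. Together with Lemma~\ref{lem:floor}, this gives
\[
E[T\mid\overline{\gamma}]\;\le\;S_a+\rho^{k-m}|\sigma|\;\le\;S_a+\frac{\varepsilon}{2}\,E[T\mid\gamma^*].
\]

As in Section~\ref{sec:main}, $\rho^j<f(t)$ whenever $|\gamma_j|>2ct$. These powers of $\rho$ add up to at most $f(t)/(1-\rho)=(m+1)f(t)$, and integration gives
\[
\sum_{j=1}^k\rho^j|\gamma_j|\;\le\;2c(m+1)\,E[T\mid\gamma^*].
\]
The minimum $S_a$ is at most the average over the $m$ residues, so
\[
S_a\;\le\;\frac{\rho^{-m}}{m}\sum_{j=1}^k\rho^j|\gamma_j|\;\le\;2c\Bigl(1+\frac1m\Bigr)^{m+1}E[T\mid\gamma^*].
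\]
Finally, $2(1+1/m)^{m+1}\le2e(1+1/m)\le 2e+\varepsilon/2$, and $c\ge1$.\hfill$\blacksquare$
\end{proof}

\subsection{Visibility-based search mechanism}\label{sec:vis}
Let $P\subseteq[-D,D]^2$ be a simple polygon with $n$ vertices that contains $s$. Routes must now stay in $P$, and the target is detected as soon as the segment joining it to the robot lies in $P$. The quota subroutine for this model is the following result of Huynh, Mitchell, Nguyen and Polishchuk.

\begin{lemma}\label{lem:qwrp}
\cite[Section 3.2]{huynh} Given $P$, $s$, a quota $A\in[0,|P|]$ and $\varepsilon>0$, one can compute, in time polynomial in $n$ and $1/\varepsilon$, a tour through $s$ that sees area at least $A$ and is at most $1+\varepsilon$ times as long as a shortest such tour.
\end{lemma}

\begin{corollary}\label{cor:vis}
For visibility-based search in the simple polygon $P$, any $\varepsilon>0$ and any $0<\delta\le1$, we can compute, in time polynomial in $n$, $1/\varepsilon$ and $\log(D/\delta)$, a route $\overline{\gamma}$ that sees $P$ and satisfies
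\[
E[T\mid\overline{\gamma}]\;\le\;(8+8\varepsilon)\,E[T\mid\gamma^*]+\delta
\]
for every route $\gamma^*$ that sees $P$.
\end{corollary}
\begin{proof}
Let $\sigma$ go from $s$ to a nearest boundary point, once around the boundary, and back to $s$. It sees all of $P$ and has length at most $5nD$. Run the algorithm of Section~\ref{sec:main} with this $\sigma$, with $k=\lceil\log_2(5nD/\delta)\rceil$, and with Lemma~\ref{lem:qwrp} as the subroutine. A retraced prefix of $\gamma^*$ stays in $P$, so \eqref{eq:upper} and \eqref{eq:lower} hold with $c=1+\varepsilon$.\hfill$\blacksquare$
\end{proof}

\paragraph{Remark} With $\delta=1$, this meets the guarantee of~\cite[Theorem 4]{nguyen}. That theorem concerns a route built by doubling budgets, whereas ours is built from quotas.

\end{document}
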